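# THE CONVOLUTION AND THE TRUNCATION OF FUNCTIONS ON SIGNED SETS: AN EXACT CRITERION FOR BISUBMODULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function $f:\{0,\pm1\}^E\to\mathbb R\cup\{+\infty\}$ with $f(0)=0$ determines the polyhedron

$$\mathrm P_*(f)=\{x\in\mathbb R^E\mid \forall a\in\{0,\pm1\}^E:\ \langle a,x\rangle\le f(a)\}.$$

Fujishige and Patkar proved that the convolution of a bisubmodular function with a box is bisubmodular. We treat the convolution of finitely many arbitrary functions whose polyhedra have a common point. We show that it is bisubmodular if and only if two inequalities hold for each crossing pair of the given constraints. The box convolution theorem follows because the constraints of a box cross nothing. Conversely, boxes are the only bisubmodular polyhedra for which every feasible convolution with a bisubmodular function is bisubmodular. For functions that satisfy suitable inequalities on crossing pairs only, we give a feasibility criterion and an explicit formula for the box convolution. We show that the published partition formula for the Dilworth truncation of a bisubmodular function is incorrect, and we correct it. For explicitly listed rational data, our criterion can be tested in polynomial time.

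**Key words:** *bisubmodular functions, box convolution, Dilworth truncation, total dual integrality*

**Mathematics Subject Classification:** *90C27, 90C47, 90C57*

## 1 Introduction

Bisubmodular functions are the analogue of submodular functions for signed sets (see [1, 4, 10, 14, 16]). Their polyhedra include generalized polymatroids and the convex hulls of delta-matroids, and they correspond to the root systems of types B and C (see [3, 13]).

Fujishige and Patkar [12, Theorems 3.2 and 3.4] proved that the convolution of a bisubmodular function $f$ with a box is bisubmodular. They also proved that it describes the intersection of $\mathrm P_*(f)$ with the box when this intersection is nonempty. Their result contains a min-max theorem of Cunningham and Green-Krótki [5]. Murota and Tamura [15] extended the min-max relation to a pair consisting of an integrally convex function and a separable convex function. Sufficient conditions for total dual integrality of systems on signed sets appear in [14, 16].

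In the present paper we determine exactly when the structural conclusion of [12], the bisubmodularity of the convolution, holds. We allow any finite number of functions with values in $\mathbb R\cup\{+\infty\}$. None of them has to be bisubmodular or a box; we assume only that their polyhedra have a common point. Theorem 3.4 gives a necessary and sufficient condition that involves only crossing pairs of the given constraints. Theorem 3.8 shows that a box cannot be replaced by any other bisubmodular polyhedron without a condition relating it to $f$.

The closest earlier results of this kind concern base polyhedra and generalized polymatroids. Fujishige [9] and Frank and Tardos [8] obtained two-level truncation formulas for functions that are submodular on crossing or intersecting pairs, and our Theorem 4.2 is a signed extension of these. Frank, Király, Pap and Pritchard [7] showed how to recognize generalized polymatroids in polynomial time. The idea of putting truncated values on the right-hand side of a submodular inequality occurs in their notion of truncation-paramodularity. The intersection of two bisubmodular polyhedra and another extension of the Dilworth truncation are studied in [11], which we know only from the account in [12].

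Section 2 contains the definitions and two elementary lemmas. In Section 3 we prove the criterion and its implications. Section 4 gives explicit formulas. In Section 5 we give a counterexample to [12, Theorem 4.1] on the Dilworth truncation and prove a corrected theorem. Section 6 treats recognition in polynomial time.

## 2 Basic Definitions

Let $E$ be a finite nonempty set. We identify a *signed set* $(X,Y)$ with the vector $\chi_X-\chi_Y$, and we put $3^E=\{0,\pm1\}^E$. For $a,b\in3^E$ define

$$a\sqcup b=\operatorname{sign}(a+b),\qquad a\sqcap b=a+b-(a\sqcup b),\qquad a\ominus b=a-(a\sqcap(-b)). \tag{2.1}$$

The first two operations are the usual reduced union and intersection. The third deletes from $a$ the elements on which $b$ has the opposite sign. We have

$$a+b=(a\sqcup b)+(a\sqcap b)=(a\ominus b)+(b\ominus a). \tag{2.2}$$

We write $a\sqsubseteq b$ if $a\sqcap b=a$. Signed sets are *disjoint* if their supports are disjoint. A *partition* of $z\in 3^E$ is a family of pairwise disjoint nonzero signed sets with sum $z$. The *restriction* $p|_K$ of a vector $p$ agrees with $p$ on $K\subseteq E$ and is zero elsewhere.

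We say that $a$ and $b$ *cross* if they are not disjoint and none of the four relations $a\sqsubseteq\pm b$, $b\sqsubseteq\pm a$ holds. If they cross, then $a\ominus b$ and $b\ominus a$ are nonzero. If they do not cross, then each of the pairs $\{a\sqcup b,a\sqcap b\}$ and $\{a\ominus b,b\ominus a\}$ equals $\{a,b\}$ or $\{a+b,0\}$. The unit vectors $\pm\chi_e$ cross nothing.

Unless stated otherwise, a *function* means a map $f:3^E\to\mathbb R\cup\{+\infty\}$ with $f(0)=0$. We write $\operatorname{dom}f$ for the set on which it is finite. The function is *bisubmodular* if

$$f(a)+f(b)\ge f(a\sqcup b)+f(a\sqcap b) \tag{2.3}$$

for all $a,b\in 3^E$. Its domain is then a *signed ring family*, that is, a family closed under $\sqcup$ and $\sqcap$.

For $c=a\sqcup b$ and $d=a\sqcup c$, a componentwise check gives

$$a\sqcap c=a\ominus b,\qquad b\sqcap d=b\ominus a,\qquad b\sqcup d=c. \tag{2.4}$$

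Thus signed ring families are closed under $\ominus$. Adding (2.3) for the pairs $(a,c)$ and $(b,d)$, we see that a bisubmodular function also satisfies

$$f(a)+f(b)\ge f(a\ominus b)+f(b\ominus a). \tag{2.5}$$

For any function $f$ put

$$\mathrm P_*(f)=\{x\in\mathbb R^E\mid\forall a\in\operatorname{dom}f:\ \langle a,x\rangle\le f(a)\}. \tag{2.6}$$

When $f$ is bisubmodular, this is a *bisubmodular polyhedron*. It is then nonempty, and each inequality in (2.6) holds with equality at some point of it (see [1, 10]).

The *closure* of $f$ is defined for $p\in\mathbb Z^E$ by

$$f^*(p)=\inf\Big\{\sum_{i=1}^m f(a_i)\ \Big|\ m\ge0,\ a_i\in\operatorname{dom}f,\ \sum_{i=1}^m a_i=p\Big\}. \tag{2.7}$$

For a map defined on $\mathbb Z^E$, bisubmodularity and $\mathrm P_*$ refer to its restriction to $3^E$.

For $T\subseteq3^E$ let $S(T)$ be the set of finite sums of members of $T$, with repetitions and the empty sum allowed. For $x\in\mathrm P_*(f)$ let $T_f(x)=\{a\in 3^E\mid\langle a,x\rangle=f(a)\}$. Each sum in (2.7) equals $\langle p,x\rangle$ plus a sum of slacks $f(a)-\langle a,x\rangle$, and these slacks come from a finite set of nonnegative numbers. Hence

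$$f^*(p)\ge\langle p,x\rangle,\quad\text{with equality if and only if } p\in S(T_f(x)). \tag{2.8}$$

In particular, $\mathrm P_*(f^*)=\mathrm P_*(f)$ whenever the latter is nonempty.

We use standard facts about polyhedra from [18]. For a nonempty polyhedron $P$ put $\sigma_P(p)=\sup\{\langle p,x\rangle\mid x\in P\}$. For $x\in P$, the *normal cone* $C(x)=\{p\mid\langle p,x\rangle=\sigma_P(p)\}$ is generated by the normals of the constraints tight at $x$. Its faces are again normal cones of $P$. Its linear span $N(x)$ consists of the vectors $p$ for which $\langle p,\cdot\rangle$ is constant on the smallest face of $P$ containing $x$.

A *root* is a signed set whose support has one or two elements. A linear subspace of $\mathbb R^E$ is *flat* if it is spanned by pairwise disjoint signed sets. Products of vectors are taken componentwise. The next two lemmas and Lemma 3.3 are essentially known from the theory of signed posets and their cones [1, 2, 3, 17]. We prove them in the form we need.

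**Lemma 2.1.** *For a linear subspace $L$ the following are equivalent:*

(i) *$L$ is flat.*

(ii) *$L$ is an intersection of hyperplanes orthogonal to roots.*

(iii) *$pqs\in L$ for all $p,q,s\in L$.*

*Proof.* A flat subspace is defined by equations of the forms $p(e)=0$ and $p(e)=\pm p(e')$, and triple products preserve such equations. This gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

Assume (iii). Discard the coordinates that vanish on $L$, and call two remaining coordinates equivalent if they are equal on $L$ or opposite on $L$. The number of classes is at least $\dim L$. For a generic $p\in L$, the values of $|p|$ on the classes are distinct and nonzero. All odd powers of $p$ belong to $L$. By interpolation, so does the restriction of $\operatorname{sign}p$ to each class. These restrictions span $L$. $\square$

For $p\in\mathbb Z^E$ and $t=1,2,\dots$, the *level set* $p_t\in3^E$ is the restriction of $\operatorname{sign}p$ to $\{e\mid |p(e)|\ge t\}$. We have $p=\sum_tp_t$. The first two level sets of $a+b$ are $a\sqcup b$ and $a\sqcap b$.

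**Lemma 2.2.** *Let $C$ be a polyhedral cone each of whose faces spans a flat subspace, and let $\Delta$ be the set of roots $r$ with $\langle r,\cdot\rangle\ge0$ on $C$. Then*

$$C=\{p\mid\forall r\in\Delta:\ \langle r,p\rangle\ge0\}. \tag{2.9}$$

*Every face $D$ of $C$ contains the level sets of its integral vectors. In particular, $D\cap3^E$ is a signed ring family.*

*Proof.* By Lemma 2.1, the span of $C$ is defined by root equations. By the same lemma, for each facet there is a root orthogonal to the facet but not to $C$. This root or its negative defines the facet, which proves (2.9).

Every face is therefore defined by root inequalities as well. Such inequalities are preserved when an odd nondecreasing function is applied to each component, and $p\mapsto p_t$ is a map of this kind. $\square$

## 3 The Convolution of Functions on Signed Sets

We define the *convolution* of functions $f_1,\dots,f_k$ by

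$$f_1\circ\cdots\circ f_k=(\min\{f_1,\dots,f_k\})^*. \tag{3.1}$$

Its value at $p$ is the best upper bound on $\langle p,x\rangle$ obtainable by adding given inequalities. If each $\mathrm P_*(f_i)$ is nonempty, this value is the infimum of $\sum_if_i^*(q_i)$ over integral vectors $q_i$ with sum $p$. The convolution then depends only on the closures $f_i^*$. Remark 3.6 compares (3.1) with the definition in [12].

Call $T\subseteq3^E$ *pairwise closed* if

$$a\sqcup b,\quad a\sqcap b,\quad a\ominus b\ \in S(T)\qquad(a,b\in T). \tag{3.2}$$

These three signed sets need not belong to $T$. Replacing them by sums of members of $T$ may create new crossing pairs, so the usual termination argument for uncrossing does not apply. We work instead with the group and the cone generated by $T$.

**Lemma 3.1.** *If $T$ is pairwise closed, then the additive group $G$ generated by $T$ is generated by pairwise disjoint signed sets. In particular, $\operatorname{span}T$ is flat and $G=\mathbb Z^E\cap\operatorname{span}T$.*

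*Proof.* For $a,b\in T$ the group $G$ contains $a\sqcap b$ and $a\sqcap(-b)=a-(a\ominus b)$. Their sum is the restriction of $a$ to $\operatorname{supp}b$. By linearity, $G$ is closed under restriction to $\operatorname{supp}b$ and to its complement. Hence it is closed under restriction to each atom $K$ of the Boolean algebra generated by the supports of the members of $T$.

Thus $G$ is the direct sum of the groups $G_K$ generated by $\{a|_K\mid a\in T\}$. Each $a|_K$ is zero or has support $K$, so every vector in $G_K$ has components of equal parity on $K$. If $a|_K$ and $b|_K$ are nonzero, then $(a\sqcap b)|_K\in G_K$ is accordingly zero or has support $K$. This means that $a|_K=\pm b|_K$. So each $G_K$ is generated by one signed set. $\square$

The next lemma is the main step.

**Lemma 3.2.** *Let $T$ be pairwise closed and let $C$ be the convex cone generated by $T$. Then every face of $C$ spans a flat subspace, and $S(T)=C\cap\mathbb Z^E$.*

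*Proof.* Let $D$ be a face of $C$. It is generated by $T\cap D$. If a sum of vectors of $C$ lies in $D$, then all the summands lie in $D$. Hence (2.2) and (3.2) show that $T\cap D$ is pairwise closed. By Lemma 3.1, $\operatorname{span}D$ is flat and

$$T\cap D\ \text{ generates the group }\ \mathbb Z^E\cap\operatorname{span}D. \tag{3.3}$$

Lemma 2.2 therefore applies. Let $\Delta$ be as in that lemma.

Let $L=C\cap(-C)$, the smallest face of $C$. For $a\in T\cap L$, the vector $-a$ is a nonnegative rational combination of $T\cap L$. So $-ma\in S(T\cap L)$ for some integer $m\ge1$, and $-a=-ma+(m-1)a\in S(T\cap L)$. Thus $S(T\cap L)$ is a group, and (3.3) gives

$$L\cap\mathbb Z^E\subseteq S(T). \tag{3.4}$$

Write $p\equiv q$ if $p-q\in L$, or equivalently if $\langle r,p\rangle=\langle r,q\rangle$ for all $r\in\Delta$.

Let $\ell_1,\dots,\ell_s$ be disjoint nonzero signed sets spanning $L$. Let $E_1,\dots,E_s$ be their supports, and let $E_0$ be the rest of $E$. Each $r\in\Delta$ is orthogonal to $L$. Hence it is either supported in $E_0$ or of the form

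$$r=\ell_j(e)\chi_e-\ell_j(e')\chi_{e'}\qquad(e,e'\in E_j,\ j\ge 1). \tag{3.5}$$

It follows that every face of $C$ is closed under restriction to each of $E_0,\dots,E_s$.

Define the *height* of $p\in C\cap\mathbb Z^E$ to be $\sum_{r\in\Delta}\langle r,p\rangle$. It is a nonnegative integer, and it is zero exactly when $p\in L$.

Suppose that some $z\in C\cap\mathbb Z^E$ is not in $S(T)$, and choose one of least height. If $z$ is written as a sum of integral vectors of $C$, then some summand is also a counterexample of least height. So we may first restrict $z$ to one $E_j$. If $j\ge1$, by (3.4) we may then add a large integral multiple of $\ell_j$. Finally, we may pass to a level set. We can therefore assume that $z\in3^E$ and that either $z\sqsubseteq\ell_j$ for some $j\ge 1$ or $\operatorname{supp}z\subseteq E_0$.

By (3.4), $z\notin L$. Let $D$ now be the smallest face of $C$ containing $z$. Every $r\in\Delta$ that vanishes on $z$ vanishes on $D$. We also have

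$$y\in C\cap\mathbb Z^E,\quad \forall r\in\Delta:\ \langle r,y\rangle\le\langle r,z\rangle\quad\Longrightarrow\quad y\equiv0\ \text{ or }\ y\equiv z. \tag{3.6}$$

Indeed, otherwise $y$ and $z-y$ would lie in $C$ and have smaller height than $z$, so both would belong to $S(T)$.

We shall find $a\in T$ with $a\equiv z$. By (3.4), this contradicts the choice of $z$.

*Case 1: $z\sqsubseteq\ell_j$.* Let $a\in T\cap D$ and put $y_\pm=a\sqcap(\pm\ell_j)$. These vectors lie in $D$ by Lemma 2.2. For $r\in\Delta$, the description (3.5) gives $\langle r,y_\pm\rangle\le1$. Moreover, this value is zero whenever $\langle r,z\rangle=0$. So (3.6) applies to both $y_+$ and $y_-$.

The roots in $\Delta$ supported outside $E_j$ vanish on $z$, and hence on $a$. Therefore

$$a\equiv a|_{E_j}=y_++y_-\equiv k_az\qquad\text{for some }k_a\in\{0,1,2\}.$$

By (3.3), $z$ is an integral combination of $T\cap D$. Since $z\notin L$, the numbers $k_a$ have greatest common divisor one. Hence $k_a=1$ for some $a$, as required.

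*Case 2: $\operatorname{supp}z\subseteq E_0$.* For $a\in D$ we have $a|_{E_0}\in D$ and $a|_{E_0}\equiv a$. For vectors supported in $E_0$, the relation $\equiv$ is equality. Put

$$U=\{a|_{E_0}\mid a\in T\cap D\}\setminus\{0\}.$$

It suffices to show that $z\in U$.

We claim that $z\sqsubseteq u$ for every $u\in U$. Put $y=u\sqcap z\in D$, and let $r\in\Delta$. If $\langle r,z\rangle=0$, then $\langle r,y\rangle=\langle r,u\rangle=0$. If $\langle r,z\rangle\ge1$, then all terms $r(e)z(e)$ are nonnegative, because at most two are nonzero. In that case $y\sqsubseteq z$ gives $\langle r,y\rangle\le\langle r,z\rangle$. By (3.6), $y=z$ or $y=0$.

Suppose that $y=0$. Whenever $\langle r,z\rangle\ge1$, some $e$ satisfies $r(e)z(e)=1$. Then $r(e)u(e)\le0$, and so $\langle r,u\rangle\le1$. Thus (3.6) applies to $u$ and gives $u=z$, contradicting $y=0$. This proves the claim.

Fix $e\in\operatorname{supp}z$. By the claim, the linear form $\varphi(p)=z(e)p(e)$ equals one on $U\cup\{z\}$. Since $z$ is a nonnegative combination of $U$, it is a convex combination of $U$.

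For $u,v\in U$, the vector $u\sqcap v$ is a sum of members of $U$, because $T\cap D$ is pairwise closed. Since $\varphi(u\sqcap v)=1$, this sum has exactly one term. Hence $U$ is closed under $\sqcap$ and has a least member $u_0$ with respect to $\sqsubseteq$. All members of $U$ agree with $u_0$ on its support, and so does their convex combination $z$. Together with $z\sqsubseteq u_0$, this gives $z=u_0\in U$. $\square$

**Lemma 3.3.** *A nonempty polyhedron $P$ is bisubmodular if and only if $N(x)$ is flat for every $x\in P$. In that case $\sigma_P$ is bisubmodular.*

*Proof.* If $P=\mathrm P_*(g)$ with $g$ bisubmodular, then $T_g(x)$ is a signed ring family by (2.2) and (2.3). Its span $N(x)$ is flat by Lemma 3.1.

Conversely, suppose that every $N(x)$ is flat. Then Lemma 2.2 applies to every $C(x)$. Let $a,b\in 3^E$ with $\sigma_P(a)$ and $\sigma_P(b)$ finite, and choose $x\in P$ maximizing $\langle a+b,\cdot\rangle$. The level sets of $a+b$ lie in $C(x)$, so

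$$\sigma_P(a\sqcup b)+\sigma_P(a\sqcap b)=\langle a+b,x\rangle\le\sigma_P(a)+\sigma_P(b).$$

Each $C(x)$ is a rational cone containing the level sets of its integral vectors. It is therefore generated by the signed sets it contains. Hence every valid inequality for $P$ follows from the inequalities $\langle a,\cdot\rangle\le\sigma_P(a)$ with $a\in3^E$, and $P=\mathrm P_*(\sigma_P)$. $\square$

We can now prove the main theorem.

**Theorem 3.4.** *Let $f_1,\dots,f_k$ $(k\ge1)$ be arbitrary functions such that $P=\mathrm P_*(f_1)\cap\dots\cap\mathrm P_*(f_k)$ is nonempty. Put $f=\min\{f_1,\dots,f_k\}$ and $h=f_1\circ\dots\circ f_k$. The following are equivalent:*

(i) *The convolution $h$ is bisubmodular.*

(ii) *For every crossing pair $a,b\in\operatorname{dom}f$,*

$$f(a)+f(b)\ge h(a\sqcup b)+h(a\sqcap b), \tag{3.7}$$

$$f(a)+f(b)\ge h(a\ominus b)+h(b\ominus a). \tag{3.8}$$

(iii) *The family $T_f(x)$ is pairwise closed for every $x\in P$.*

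*When these hold, $P=\mathrm P_*(h)$ is a bisubmodular polyhedron and*

$$h(p)=\sup\{\langle p,x\rangle\mid x\in P\}\qquad(p\in\mathbb Z^E). \tag{3.9}$$

*Proof.* Since $h\le f$, (i) implies (ii) by (2.3) and (2.5).

Assume (ii), and let $a,b\in T_f(x)$. Let $\{c,d\}$ be either $\{a\sqcup b,a\sqcap b\}$ or $\{a\ominus b,b\ominus a\}$. If $a$ and $b$ do not cross, then $c,d\in\{a,b,a+b,0\}\subseteq S(T_f(x))$. If they cross, then

$$\langle c+d,x\rangle=f(a)+f(b)\ge h(c)+h(d)\ge\langle c,x\rangle+\langle d,x\rangle,$$

and $c,d\in S(T_f(x))$ by (2.8). This proves (iii).

Assume (iii), and let $p\in\mathbb Z^E$. By (2.8), $h(p)\ge\sigma_P(p)$. If $\sigma_P(p)$ is finite, it is attained at some $x\in P$, and $p$ lies in the cone generated by $T_f(x)$. Lemma 3.2 gives $p\in S(T_f(x))$, so $h(p)=\langle p,x\rangle$. This proves (3.9). Every $N(x)$ is flat by Lemma 3.1, so (i) follows from Lemma 3.3. $\square$

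Equation (3.9) says that the combined system of inequalities is totally dual integral. In particular, $P$ is an integral polyhedron when the conditions hold and all finite values of $f$ are integers [6]. Taking $k=1$, we also see that the closure of a bisubmodular function is bisubmodular.

Let $w^-\in(\mathbb R\cup\{-\infty\})^E$ and $w^+\in(\mathbb R\cup\{+\infty\})^E$ satisfy $w^-\le w^+$. The *box* $\{x\in\mathbb R^E\mid w^-\le x\le w^+\}$ has the support function

$$w(p)=\sum_{e:\,p(e)>0}p(e)w^+(e)+\sum_{e:\,p(e)<0}p(e)w^-(e). \tag{3.10}$$

On $3^E$ this is the box-bisubmodular function of [12]. Let $w_0$ agree with $w$ at zero and at the unit vectors, and be $+\infty$ elsewhere. Then $w_0^*=w$, so $f\circ w=f\circ w_0$.

**Corollary 3.5.** *Let $k\ge 2$, and suppose that $\mathrm P_*(f_1),\dots,\mathrm P_*(f_k)$ have a common point. Then $f_1\circ\dots\circ f_k$ is bisubmodular in each of the following cases:*

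(a) *Each $f_i^*$ is bisubmodular, and no member of $\operatorname{dom}f_i$ crosses a member of $\operatorname{dom}f_j$ for $i\ne j$.*

(b) *Each $f_i\circ f_j$ with $i\ne j$ is bisubmodular.*

*In particular, $f\circ w$ is bisubmodular if $f^*$ is bisubmodular and $\mathrm P_*(f)$ meets the box.*

*Proof.* Take a crossing pair $a,b$ as in Theorem 3.4(ii). Suppose that the minimum defining $f$ is attained by $f_i$ at $a$ and by $f_j$ at $b$.

In case (a) we have $i=j$, and (3.7) and (3.8) hold with $f_i^*$ in place of $h$. In case (b) they hold with $h$ replaced by a convolution of two of the functions that include $f_i$ and $f_j$. In both cases the replacement is at least $h$, so the inequalities hold for $h$.

The last assertion is (a) applied to $f$ and $w_0$. $\square$

**Remark 3.6.** For bisubmodular $f$ and finite $w^\pm$, the box convolution is defined in [12, (3.3)] as

$$h_0(z)=\min\{f(y)+w(z-y)\mid y\in3^E\}.$$

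Theorem 3.2 of [12] states that $h_0$ is bisubmodular even if $\mathrm P_*(f)$ misses the box. This too follows from Corollary 3.5. Add one coordinate, and put $f'(y,1)=f(y)$, $f'(0,0)=0$, and $f'=+\infty$ elsewhere. Extend the box by leaving the new coordinate unbounded. The function $f'$ is bisubmodular. Its polyhedron meets the extended box, since the new coordinate can be made as negative as we wish. A representation of $(z,1)$ uses exactly one vector $(y,1)$, so the convolution has the value $h_0(z)$ at $(z,1)$. Hence $h_0$ is bisubmodular.

If $\mathrm P_*(f)$ meets the box, then $h_0=f\circ w$ on $3^E$. Indeed, both are the support function of the intersection, by [12, Theorem 3.4] and (3.9).

**Remark 3.7.** Neither inequality in Theorem 3.4(ii) can be omitted. Let $f$ be zero on $\{0,a,b\}$ and $+\infty$ elsewhere, with $a=(1,1,0)$. For $b=(0,1,1)$ only (3.7) fails. For $b=(0,-1,1)$ only (3.8) fails.

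The following theorem is a converse of the box convolution theorem.

**Theorem 3.8.** *Let $g$ be bisubmodular and put $Q=\mathrm P_*(g)$.*

(a) *The convolution $f\circ g$ is bisubmodular for every bisubmodular $f$ with $\mathrm P_*(f)\cap Q\ne\emptyset$ if and only if $Q$ is a box.*

(b) *If $Q$ is not a box and $\dim Q\ge3$, then there is a bisubmodular $f$ such that $\mathrm P_*(f)\cap Q$ is nonempty and is not a bisubmodular polyhedron.*

*Proof.* If $Q$ is a box, then $g^*=w$ by (3.9), and Corollary 3.5 applies.

Suppose that $Q$ is not a box. If $N(x)$ were a coordinate subspace at the relative interior points of $Q$ and of all its facets, then $Q$ would be defined by bounds on single coordinates. So there is such a point $x$ for which the flat subspace $N=N(x)$ is not a coordinate subspace. One of its disjoint generators, $\ell$, has distinct elements $e,e'$ in its support. After reflecting coordinates we may assume that $\ell\ge0$. Then $p(e)=p(e')$ for all $p\in N$.

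For nonzero $b\in3^E$, let $f_b$ be the function with domain $\{0,b\}$ and $f_b(b)=\langle b,x\rangle$. It is bisubmodular. The tight family of $\min\{f_b,g\}$ at $x$ is $T_g(x)\cup\{b\}$.

(a) Take $b=\chi_e-\chi_{e'}$. Every member $p$ of the tight family has $p(e)+p(e')$ even. Some $a\in T_g(x)$ has $a(e)=a(e')\ne0$, and then $a\sqcap b$ is $\chi_e$ or $-\chi_{e'}$. So the tight family is not pairwise closed. By Theorem 3.4, $f_b\circ g$ is not bisubmodular.

(b) By Lemma 3.3 it suffices to find $b$ such that $N+\mathbb Rb$ is not flat. We use Lemma 2.1(iii).

If $\operatorname{supp}\ell$ has a third element $e''$, take $b=\chi_e-\chi_{e'}$. The equation $p(e)+p(e')=2p(e'')$ holds on $N+\mathbb Rb$ but fails for $b^2\ell=\chi_e+\chi_{e'}$.

Otherwise $\ell=\chi_e+\chi_{e'}$. Since $\dim Q\ge3$, the subspace $N$ has codimension at least two. So some $\chi_{e''}$ lies outside $N+\mathbb R\chi_e$, and necessarily $e''\ne e,e'$. Take $b=\chi_e+\chi_{e''}$. If $\ell^2b=\chi_e$ belonged to $N+\mathbb Rb$, then this space would equal $N+\mathbb R\chi_e$, because $\chi_e\notin N$. It would also contain $\chi_{e''}$, a contradiction. $\square$

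## 4 The Box Convolution of Crossing-Bisubmodular Functions

We call a function $f$ *crossing-bisubmodular* if every crossing pair $a,b\in\operatorname{dom}f$ satisfies

$$f(a)+f(b)\ge f(a\sqcup b)+f(a\sqcap b)\qquad\text{if } a\sqcap(-b)=0, \tag{4.1}$$

$$f(a)+f(b)\ge f(a\ominus b)+f(b\ominus a)\qquad\text{if } a\sqcap(-b)\ne0. \tag{4.2}$$

Every bisubmodular function is crossing-bisubmodular. When $\operatorname{dom}f\subseteq\{0,1\}^E\cup\{0,-1\}^E$, these are the conditions defining the weak pairs of Frank and Tardos [8], and for that case Theorem 4.2 is known (see [8, 9]).

A *block* is a list $(a;b_1,\dots,b_m)$ of nonzero signed sets, with $m\ge0$, such that the $b_j$ are pairwise disjoint and $b_j\sqsubseteq-a$ for all $j$. Its *sum* $a+\sum_jb_j$ is obtained from $a$ by deleting the supports of the $b_j$. The block is *null* if its sum is zero. The *$f$-cost* of a list is the sum of the values of $f$ on its members.

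Put $\hat f(0)=0$. For nonzero $z\in3^E$ define

$$\hat f(z)=\min\Big\{\sum_i\Big(f(a_i)+\sum_jf(b_{ij})\Big)\ \Big|\ \text{the sums of the blocks }(a_i;b_{i1},b_{i2},\dots)\text{ partition }z\Big\}. \tag{4.3}$$

This is a minimum over a finite set, and $f^*\le\hat f\le f$. The next lemma uses the uncrossing method of Edmonds and Giles [6].

**Lemma 4.1.** *Let $f$ be crossing-bisubmodular. Every finite list of nonzero members of $\operatorname{dom}f$ with sum $z\in3^E$ can be replaced, without increasing its cost, by a list that splits into null blocks and blocks whose sums partition $z$.*

*Proof.* While the list has a crossing pair, replace that pair by the pair on the right-hand side of (4.1) or (4.2). The new members are nonzero, the sum is unchanged, and the cost does not increase. A step of type (4.2) decreases the sum of the support sizes. A step of type (4.1) preserves this sum and increases the sum of the squared support sizes. So the process ends with a list that has no crossing pair.

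We split such a list by induction on its length. Choose a member $a$ with maximal support. Every member $b$ that is not disjoint from $a$ satisfies $b\sqsubseteq a$ or $b\sqsubseteq-a$. The supports of the members of the second kind form a laminar family. For each maximal set of this family choose one member $b_j$ of the second kind with that support.

Then $(a;b_1,\dots,b_m)$ is a block. Let $y$ be its sum. On $\operatorname{supp}y$, no member of the list has the sign opposite to $a$, so $y\sqsubseteq z$. The remaining list has sum $z-y$, which is a signed set disjoint from $y$. The induction hypothesis applies to it. $\square$

**Theorem 4.2.** *Let $f$ be crossing-bisubmodular, let $w$ be given by (3.10), and put $g=\min\{f,w_0\}$. The polyhedron*

$$P=\{x\in\mathrm P_*(f)\mid w^-\le x\le w^+\}$$

*is nonempty if and only if every null block has nonnegative $g$-cost. In that case $f\circ w$ is bisubmodular, $\mathrm P_*(f\circ w)=P$, and*

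$$(f\circ w)(z)=\hat g(z)=\sup\{\langle z,x\rangle\mid x\in P\}\qquad(z\in3^E). \tag{4.4}$$

*Proof.* The function $g$ is obtained by lowering $f$ at unit vectors, which cross nothing. Hence $g$ is crossing-bisubmodular. Also $P=\mathrm P_*(g)$.

By Farkas' lemma and the rationality of the constraint matrix, $P$ is empty if and only if some finite list has sum zero and negative $g$-cost. By Lemma 4.1, this happens if and only if some null block has negative cost.

Suppose that $P\ne\emptyset$. Deleting null blocks then does not increase the cost, so Lemma 4.1 gives $g^*=\hat g$ on $3^E$. It remains to verify Theorem 3.4(ii) for $g$ and $h=g^*=f\circ w$.

Every pair $c,d\in\operatorname{dom}g$ with $c\sqcap(-d)=0$ satisfies

$$g(c)+g(d)\ge g^*(c\sqcup d)+g^*(c\sqcap d). \tag{4.5}$$

This follows from (4.1) if the pair crosses, and from the definition of $g^*$ if it does not.

Now let $a,b\in\operatorname{dom}g$ cross, and put $c=a\ominus b$ and $d=b\ominus a$. We have $g(a)+g(b)\ge g(c)+g(d)$, either by (4.2) or because $(c,d)=(a,b)$. This gives (3.8). Moreover, $c\sqcap(-d)=0$, $c\sqcup d=a\sqcup b$ and $c\sqcap d=a\sqcap b$. So (4.5) gives (3.7). $\square$

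For full-dimensional polyhedra, formula (4.3) covers every case in which the convolution is bisubmodular.

**Theorem 4.3.** *Let $f$ be any function such that $\mathrm P_*(f)$ has an interior point. Then $f^*$ is bisubmodular if and only if (3.7) and (3.8) hold with $\hat f$ in place of $h$ for all crossing $a,b\in\operatorname{dom}f$. In that case $f^*=\hat f$ on $3^E$.*

*Proof.* The "if" part follows from Theorem 3.4 and $f^*\le\hat f$. It remains to show that $\hat f\le f^*$ when $f^*$ is bisubmodular.

Let $z\in3^E$ be nonzero with $f^*(z)$ finite, and let $x\in \mathrm P_*(f)$ maximize $\langle z,\cdot\rangle$. Put $T=T_f(x)$, $C=C(x)$ and $R=C\cap3^E$. By Theorem 3.4 and Lemmas 3.2 and 2.2, $R$ is a signed ring family contained in $S(T)$. Since the polyhedron has an interior point,

$$C\cap(-C)=\{0\}. \tag{4.6}$$

We shall find blocks with members in $T$ whose sums partition $z$. Their cost is then $\langle z,x\rangle=f^*(z)$.

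We first claim that every $v\in R\setminus T$ is a sum $c+d$ of nonzero members of $R$ of one of the following types:

(α) $c$ and $d$ are disjoint.

(β) $d\sqsubseteq-c$, so that $v$ and $d$ are disjoint.

Write $v=p+q$ with $p\in T$ and $q\in C\cap\mathbb Z^E$ both nonzero. The level sets $q_1=v\sqcup(-p)$ and $q_2=v\sqcap(-p)$ belong to $R$. If $q_2=v$, then $q_1=-p$, contrary to (4.6). If $q_2\ne0,v$, then $v=q_2+(v\ominus p)$ has type (α). If $q_2=0$, then $q\in R$, and $p\sqcap q=0$ because $p+q\in3^E$. In this last case $v=(p\ominus q)+(q\ominus p)$ has type (α) if both terms are nonzero, and otherwise $v=p+q$ has type (β). This proves the claim.

After partitioning $z$ into as many members of $R$ as possible, we may assume that $z$ has no decomposition of type (α). Choose a block $(a;b_1,\dots,b_m)$ with members in $R$ and sum $z$, with $m$ as large as possible. Such blocks exist, since we may take $a=z$ and $m=0$. By the claim, it suffices to exclude the following four cases.

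1. *$b_j=c+d$ has type (α).* Replacing $b_j$ by $c,d$ increases $m$.

2. *$a=c+d$ has type (β).* The block $(c;b_1,\dots,b_m,d)$ has sum $z$ and is longer.

3. *$a=c+d$ has type (α).* We have $z=(z\sqcap c)+(z\sqcap d)$. One term must vanish, so we may assume that $z\sqsubseteq c$. Since $z-a=\sum_jb_j\in R$, we obtain $-d=(z-a)\ominus c\in R$, contrary to (4.6).

4. *$b_j=c+d$ has type (β).* Here $c=b_j-d$, and $b_j$ is disjoint from both $z$ and $d$. Hence $z=(z\sqcap d)+(z\ominus c)$, a sum of disjoint members of $R$. So $z\sqcap d=0$ or $z\sqsubseteq d$. Put $z'=z-b_j=a+\sum_{i\ne j}b_i\in R$. In the first case $-d=c\ominus z'\in R$. In the second case $-c=z'\sqcup d\in R$. Both contradict (4.6).

Hence all members of the block belong to $T$. $\square$

**Remark 4.4.** The interior point is needed for the formula. Let $f$ vanish at $0$, $\pm(1,1,0)$, $\pm(0,1,1)$ and $\pm(1,1,1)$, and be $+\infty$ elsewhere. Then $f^*$ is identically zero, but $\hat f(0,1,0)=+\infty$.

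## 5 The Dilworth Truncation of Bisubmodular Functions

Section 4 of [12] considers a map $f$ that satisfies (2.3) but has $f(0)<0$, under the assumption that the inequalities for nonzero signed sets are consistent. The Dilworth truncation is defined there by $\tilde f(0)=0$ and

$$\tilde f(z)=\min\Big\{\sum_if(z_i)\ \Big|\ \{z_i\}\text{ is a partition of }z\Big\}. \tag{5.1}$$

Theorem 4.1 of [12] asserts that $\tilde f$ is bisubmodular, and equation (4.19) of [12] asserts that it gives the maxima over the polyhedron. Both assertions fail.

**Example 5.1.** Let $E=\{1,2\}$ and $Z=\{(0,0),(0,-1)\}$. Put $f=-1$ on $Z$ and $f=2$ on $3^E\setminus Z$. If one of $a,b$ lies in $Z$, then so does $a\sqcap b$. If both lie in $Z$, then so does $a\sqcup b$. Hence (2.3) holds. The point $x=(0,1)$ satisfies the inequalities for all nonzero signed sets.

For $a=(1,1)$ and $b=(0,-1)$ we have $a\sqcup b=(1,0)$ and $a\sqcap b=0$, but

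$$\tilde f(a)+\tilde f(b)=2-1<2+0=\tilde f(a\sqcup b)+\tilde f(a\sqcap b).$$

Moreover, the inequalities for $a$ and $b$ imply $x(1)\le1<\tilde f(1,0)$.

The proof in [12] assumes that uncrossing produces a reduced partition, each member of which has nonzero intersection with the total sum. In the example, $b\sqcap(a+b)=0$. Formula (4.3) admits the block $(a;b)$, and this is the correction that is needed.

Call a function *intersecting-bisubmodular* if (2.3) holds whenever $a\sqcap b\ne0$. In the setting above, resetting $f(0)$ to zero gives an intersecting-bisubmodular function whose domain is a signed ring family.

**Theorem 5.2.** *Let $f$ be intersecting-bisubmodular.*

(a) *Suppose that $a+b\in\operatorname{dom}f$ for all crossing $a,b\in\operatorname{dom}f$ with $a\sqcap b=0$, as is the case when $\operatorname{dom}f$ is a signed ring family. Then $f$ is crossing-bisubmodular. The polyhedron $P=\mathrm P_*(f)$ is nonempty if and only if all null blocks have nonnegative cost. In that case $\hat f$ is bisubmodular, $\mathrm P_*(\hat f)=P$, and $\hat f=\sigma_P$ on $3^E$.*

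(b) *Without the assumption on the domain, suppose that $\mathrm P_*(f)\ne\emptyset$. Then $f^*$ is bisubmodular if and only if (3.8), with $h=f^*$, holds for all crossing $a,b\in\operatorname{dom}f$ with $a\sqcap b=0$.*

*Proof.* Let $a,b\in\operatorname{dom}f$ cross. The derivation of (2.5) uses (2.3) only for two pairs, whose intersections are $a\ominus b$ and $b\ominus a$ by (2.4). These are nonzero. Hence (2.5) holds whenever $a\sqcup b\in\operatorname{dom}f$. In particular, both (2.3) and (2.5) hold when $a\sqcap b\ne0$.

If $a\sqcap b=0$, then $a\sqcap(-b)\ne0$ and $a\sqcup b=a+b$. Under the assumption of (a) we therefore obtain (4.2). So $f$ is crossing-bisubmodular, and the rest of (a) is Theorem 4.2 with the box $\mathbb R^E$.

Inequality (3.7) holds automatically when $a\sqcap b=0$. Thus (b) follows from Theorem 3.4. $\square$

**Remark 5.3.** The assumption in (a) cannot be omitted, contrary to [12, Remark 4.3]. The second function in Remark 3.7 is intersecting-bisubmodular. For its polyhedron, $N(0)$ is spanned by $a=(1,1,0)$ and $b=(0,-1,1)$, and does not contain $a^2b=(0,-1,0)$. By Lemmas 2.1 and 3.3, this polyhedron is not bisubmodular.

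## 6 The Recognition of Bisubmodular Polyhedra and Convolutions

We first consider systems with arbitrary coefficients. The following theorem gives the analogue for bisubmodular polyhedra of the recognition result of [7].

**Theorem 6.1.** *Let $P=\{x\in\mathbb R^E\mid\langle a_i,x\rangle\le\beta_i\ (i=1,\dots,m)\}$ be nonempty. Let $P_{ijk}$ be the possibly empty face on which the constraints $i,j,k$ are tight. Then $P$ is bisubmodular if and only if $\langle a_ia_ja_k,\cdot\rangle$ is constant on $P_{ijk}$ for all indices $i,j,k$, not necessarily distinct. For rational data this can be decided in polynomial time by solving $O(m^3)$ linear programs.*

*Proof.* Suppose that $P$ is bisubmodular, and let $x$ be a relative interior point of $P_{ijk}$. The subspace $N(x)$ is flat by Lemma 3.3 and contains $a_i,a_j,a_k$. By Lemma 2.1 it contains their product, which is therefore constant on $P_{ijk}$.

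Conversely, assume the condition and let $x\in P$. If $i,j,k$ are tight at $x$, then $P_{ijk}$ contains the smallest face containing $x$. Hence $a_ia_ja_k\in N(x)$. The tight normals span $N(x)$, so by trilinearity $N(x)$ is closed under triple products. Lemmas 2.1 and 3.3 show that $P$ is bisubmodular.

For each triple, the condition is checked by maximizing and minimizing one linear form over $P_{ijk}$. $\square$

The closure is defined by an integer program. Nevertheless, the criterion of Theorem 3.4 can be tested efficiently.

**Theorem 6.2.** *Let rational functions $f_1,\dots,f_k$ be given by lists of their finite values, and suppose that their polyhedra have a common point. One can decide in polynomial time whether $f_1\circ\dots\circ f_k$ is bisubmodular.*

*Proof.* We use the notation of Theorem 3.4. First apply Theorem 6.1 to $P$. If $P$ is not bisubmodular, then neither is $h$.

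Otherwise $\sigma_P$ is bisubmodular by Lemma 3.3. Consider the polynomially many signed sets $c$ of the form $a\sqcup b$, $a\sqcap b$ or $a\ominus b$ with $a,b\in\operatorname{dom}f$. Each value $\sigma_P(c)$ is finite. If $h$ is bisubmodular, then $h(c)=\sigma_P(c)$ for all these $c$, by (3.9). Conversely, these equalities imply (3.7) and (3.8), because $\sigma_P$ is bisubmodular and $\sigma_P\le f$.

For each $c$, find a maximizer $x\in P$ of $\langle c,\cdot\rangle$. Put $T=T_f(x)$, $C=C(x)$ and $L=C\cap(-C)$. By Lemmas 3.3 and 2.2, $C$ is described by the set $\Delta$ of roots that are nonnegative on $T$. There are at most $2|E|^2$ such roots.

Start with $p=c$. While some $a\in T\setminus L$ satisfies $p-a\in C$, replace $p$ by $p-a$. Each step decreases the height $\sum_{r\in\Delta}\langle r,p\rangle$, a nonnegative integer that is initially at most $4|E|^2$. Accept $c$ if the final vector $p$ belongs to the group generated by $T\cap L$. This can be tested in polynomial time using the Hermite normal form [18].

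The argument preceding (3.4) shows, for any $T\subseteq 3^E$, that this group equals $S(T\cap L)$. So if $c$ is accepted, then $c\in S(T)$, and $h(c)=\sigma_P(c)$ by (2.8).

Conversely, if $h$ is bisubmodular, then the final vector $p$ belongs to $C\cap\mathbb Z^E=S(T)$. In a representation of $p$ as a sum of members of $T$, no summand lies outside $L$, since otherwise another step would be possible. Hence $c$ is accepted.

Thus $h$ is bisubmodular if and only if every $c$ is accepted. $\square$
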